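\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\p}{\partial}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Decoding mean field games with smooth non-separable Hamiltonians around an unknown equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games in a bounded smooth domain of $\R^n$, $n\ge1$, with a constant viscosity and smooth local data: a Hamiltonian $\cH(x,t,p,m)$, a running cost $F(x,t,u,m)$ and a terminal cost $G(x,m)$. We measure the Cauchy data, on the whole lateral boundary, of the equilibria near one unknown equilibrium. Suppose first that $F$ is independent of $u$ and $G$ is independent of $m$. We prove that the data determine the viscosity and the density. Up to one explicit and unavoidable gauge, they also determine the value function, as well as $\cH-F$ and $G$ on the states that these equilibria reach. No stationarity, stability, convexity, monotonicity or analyticity is assumed. The result extends to $u$-dependent $F$ when $m\cH_{pp}$ is invertible, and to $m$-dependent $G$ when the linearized problem is Fredholm. For positive definite quadratic Hamiltonians the gauge is trivial. In the smooth category, this removes from a theorem of Liu and Lo the known conformal class, the non-degeneracy assumption and the vanishing conditions on the running cost.
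\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs) describe Nash equilibria among a continuum of small interacting agents \cite{HMC,LasryLions}. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with smooth boundary $\Sigma$, and put $Q=\Omega\times(0,T)$ and $\Gamma=\Sigma\times(0,T)$. An equilibrium $W=(u,m)$ consists of the value function of a typical agent and the density of the population. It solves
\begin{equation}\label{MFG}
\begin{cases}
-\p_tu-\eta\Delta u+\cH(x,t,\nabla u,m)=F(x,t,u,m)&\text{in }Q,\\
\p_tm-\eta\Delta m-\nabla\cdot\big(m\,\cH_p(x,t,\nabla u,m)\big)=0&\text{in }Q,\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=f(x)&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\eta>0$ is the viscosity, $\cH$ the Hamiltonian, $F$ the running cost, $G$ the terminal cost and $f$ the initial density. The system depends on $\cH$ and $F$ only through
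\[
H(x,t,z,p,\mu)=\cH(x,t,p,\mu)-F(x,t,z,\mu).
\]
An observer without access to the interior finds the game in an unknown equilibrium $U=(u_0,m_0)$. The observer perturbs its boundary values and records the Cauchy data
\[
\cM(W)=(u,\nabla u,m,\nabla m)|_\Gamma
\]
of the resulting equilibria. The inverse problem is to find both the game and $U$.

For $\eta=1$ and $G$ independent of $m$, the main theorem of Liu and Lo \cite[Theorem 2.5]{LL} states that $U$, $\cH$ and $F$ are determined under the following assumptions.
\begin{enumerate}[label=(\alph*)]
\item $\cH=\kappa(x)\,p^Tg(x)p$, where the metric $g$ is known and only the scalar $\kappa$ is not.
\item $U$ is stationary and stable, and $\cH$ is non-degenerate at $U$. The last condition enters because $\kappa$ is read off from the drift $2\kappa g\nabla u_0$.
\item $F=F(x,m)$ is holomorphic in $m$, and $F=\p_mF=0$ at $m=m_0(x)$.
\end{enumerate}
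Assumption (a) excludes unknown anisotropy and congestion. Assumption (c) removes the density from the linearized Hamilton--Jacobi--Bellman equation, and excludes standard couplings such as $F=m$.

This paper dispenses with all three assumptions. In that generality there is an obstruction to uniqueness. If $\phi(x,t)$ vanishes on $\Gamma$ together with its gradient, then $(u+\phi,m)$ has the same Cauchy data as $(u,m)$, and it solves \eqref{MFG} with $\cH,F,G$ replaced by
\begin{equation}\label{gauge}
\cH(x,t,p-\nabla\phi,\mu),\qquad F(x,t,z-\phi,\mu)-\p_t\phi-\eta\Delta\phi,\qquad G(x,\mu)+\phi(x,T).
\end{equation}
Our main result, Theorem \ref{main}, shows that this is the only obstruction. For smooth games with $F$ independent of $u$ and $G$ independent of $m$, it reads informally
\[
\text{equal Cauchy data}\quad\Longleftrightarrow\quad
\begin{array}{l}\eta_1=\eta_2,\ f_1=f_2,\text{ and }(H_1,G_1),\ (H_2,G_2)\\ \text{are related by \eqref{gauge} on the states reached.}\end{array}
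\]
The density $m_0$ is determined without ambiguity. The theorem also covers $u$-dependent $F$ if $m\cH_{pp}$ is invertible, and $m$-dependent $G$ under a Fredholm condition that is weaker than stability. For $\cH=p^TA(x)p$ with any Riemannian metric $A$, the gauge is trivial and the entire matrix $A$ is determined, even if $u_0$ is constant.

\subsection{Technical Developments and Discussion}

Unique identifiability for MFGs has mostly been obtained by high order linearization at a special state; see \cite{LMZ,LZ}, and \cite{DLZ} for stationary games and partial data. Besides \cite{LL}, the closest work is that of Liu, Lo and Zhang \cite{LLZ}, where the Hamiltonian is quadratic and known. Their Theorem 2.9 recovers analytic costs when the two games share the background state and the first Taylor coefficient of $F$. Their Theorem 2.6 recovers $F(x,m)$ and the background density of a stationary game with $\cH=|p|^2/2$ and $n\ge3$. The recovery of $F$, $G$, $\cH$ and $\eta$ from possibly set-valued lateral data is posed as Inverse Problem E in Ren's survey \cite{Ren}. We know of no earlier result that determines a general Hamiltonian $\cH(x,t,p,m)$ from such data.

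The main difficulty is linear. Without (c), the linearized system couples a backward and a forward equation in both directions, and one of the couplings is of second order. Its coefficients depend on time. The results for a single convection--diffusion equation, such as \cite{SV}, therefore do not apply.

We study instead the map $\cT$ that sends a solution of the first linearized system to the solution of the second with the same Cauchy data. A Carleman estimate shows that $\cT$ is bounded, up to polynomial factors, for every exponential weight with an affine exponent. We then split a solution into finitely many solutions, each adapted to one tangent plane of the paraboloid $\lambda|X-X_0|^2$, where $X=(x,t)$. Letting $\lambda\to\infty$ shows that $(\cT w)(X_0)$ depends only on finitely many derivatives of $w$ at $X_0$. Thus $\cT$ is a differential operator, and a symbol computation shows that it is the identity. This argument is the same in every dimension, and it needs neither geometric optics solutions nor boundary determination.

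Several ingredients come from earlier work. Linearizing once, at many solutions, goes back to Isakov \cite{Isakov}. For semilinear elliptic equations, Johansson, Nurminen and Salo \cite{JNS} did this without well-posedness and obtained the analogue of \eqref{gauge}. Sections \ref{sec:chart} and \ref{sec:lin} follow their scheme, and a Baire category argument replaces their a priori bound on the solutions of the second equation. The singular time weight is of Fursikov--Imanuvilov type \cite{FI}; Carleman estimates for MFG systems appear in \cite{ILY,KLL}. Comparing two equations through paired solutions underlies the Poisson embedding method \cite{LLS} and the transfer functionals of \cite{OAI}. Our splitting is modelled on the Cousin problem with bounds, as used in the proof of Ehrenpreis' fundamental principle \cite[Chapter VII]{Hor}.

We assume $C^\infty$ coefficients and boundary, whereas \cite{LL} is stated for H\"older classes and Lipschitz domains. As in \cite{LL}, the couplings are local and the whole lateral boundary is observed. No result of \cite{LL} is used in the proofs.

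Section \ref{sec:prelim} states the results. Section \ref{sec:forward} treats the forward problem, Section \ref{sec:lin} linearizes the data, and Section \ref{sec:proof} proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Admissible class}

All functions are real, and $\nabla$ is the gradient in $x$. Put $Q_*=\overline\Omega\times(0,T)$. Thus functions in $C_c^\infty(Q_*)$ are smooth up to $\Gamma$ and vanish for $t$ near $0$ and $T$. Fix $q\in(n+2,\infty)$ and let $\X=W^{2,1}_q(Q)^2$. This space embeds compactly in $C^{1,0}(\overline Q)^2$, the space of $W$ with $W$ and $\nabla W$ continuous on $\overline Q$. We write $H^{2,1}=W^{2,1}_2$, and use the standard $L^q$ and Schauder theory of the heat equation \cite[Chapters II and IV]{LSU}.

\begin{definition}
A configuration $(\eta,\cH,F,G,f)$ is \emph{admissible} if $\eta>0$ is constant, $f\in C(\overline\Omega)$, and
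\[
\cH\in C^\infty(\overline Q\times\R^n\times\R),\qquad F\in C^\infty(\overline Q\times\R\times\R),\qquad G\in C^\infty(\overline\Omega\times\R).
\]
An \emph{equilibrium} is a solution $W\in\X$ of \eqref{MFG} whose trace on $\Gamma$ is $C^\infty$.
\end{definition}

Every equilibrium is smooth on $Q_*$, by Schauder estimates applied alternately to the first and the second equation. The linearization of these equations at $W=(u,m)$ acts on $w=(v,\rho)$ by
\begin{equation}\label{P}
\cP w=\begin{pmatrix}-\p_tv-\eta\Delta v+b\cdot\nabla v+dv+c\rho\\ \p_t\rho-\eta\Delta\rho-\nabla\cdot(\beta\rho+K\nabla v)\end{pmatrix},
\end{equation}
where, with all functions evaluated along $W$,
\[
b=\cH_p,\quad d=-F_z,\quad c=H_\mu,\quad \beta=\cH_p+m\cH_{p\mu},\quad K=m\cH_{pp}.
\]
We denote this operator by $\cP_W$.

The boundary inputs form the Fr\'echet space $\mathcal I$ of all $h\in C^\infty(\overline\Gamma)^2$ that vanish to infinite order at $t=0$ and $t=T$. Set
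\begin{gather*}
\X_1=\{w\in\X:\ \rho(\cdot,0)=0,\ w=0\text{ on }\Sigma\times\{T\}\},\\
\X_0=\{w\in\X_1:\ w|_\Gamma=0\},\qquad \mathcal X=\{w\in\X_1:\ w|_\Gamma\in\mathcal I\},\\
\Y=L^q(Q)^2\times\mathbb T,\qquad \mathbb T=\{a\in W^{2-2/q}_q(\Omega):\ a|_\Sigma=0\}.
\end{gather*}
The space $\mathcal X$ carries the Fr\'echet topology induced by $\X\times\mathcal I$. For an equilibrium $U$, let $\mathcal S(U)$ be the closed set of all equilibria in $U+\mathcal X$. These are the equilibria obtained by perturbing the boundary values of $U$.

\begin{definition}
For an equilibrium $W$ put
\[
\cN_W'w=\big(\cP_Ww,\ v(\cdot,T)-G_\mu(\cdot,m(\cdot,T))\rho(\cdot,T)\big).
\]
We call $W$ \emph{stable} if $\cN'_W:\X_0\to\Y$ is an isomorphism, and \emph{regular} if it is Fredholm.
\end{definition}

Stability is the Sobolev version of the notion in \cite{LL}. Theorem \ref{chart} below shows that every equilibrium is regular when $G$ is independent of $m$. It also shows that a regular $U$ has arbitrarily small connected open neighborhoods in $\mathcal S(U)$ consisting of regular equilibria.

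\subsection{Main unique identifiability results}

The states reached by a set $\cU$ of equilibria are
\begin{align*}
\mathcal V(x,t)&=\{(u,\nabla u,m)(x,t):(u,m)\in\cU\}\subset\R^{n+2},&&(x,t)\in Q,\\
\mathcal V_T(x)&=\{m(x,T):(u,m)\in\cU\}\subset\R,&&x\in\Omega.
\end{align*}

\begin{theorem}\label{main}
Let $n\ge1$, and let $(\eta_i,\cH_i,F_i,G_i,f_i)$, $i=1,2$, be admissible. Let $U_1$ be an equilibrium of the first configuration and $\cU$ a connected open neighborhood of $U_1$ in $\mathcal S(U_1)$. Assume:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $G_1$ is independent of $m$, or more generally every member of $\cU$ is regular;
\item either $F_1$ and $F_2$ are independent of $u$, or $m\,\p_p^2\cH_1(x,t,\nabla u,m)$ is invertible in $Q$ for every $(u,m)\in\cU$.
\end{enumerate}
Then the sets $\mathcal V(x,t)$ and $\mathcal V_T(x)$ are open, and the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
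\item For every $W\in\cU$, the second configuration has an equilibrium $\widetilde W$ with $\cM(\widetilde W)=\cM(W)$.
\item $\eta_1=\eta_2=:\eta$, $f_1=f_2$, and there is $\phi\in W_q^{2,1}(Q)\cap C^\infty(Q_*)$, with $\phi=0$ and $\nabla\phi=0$ on $\Gamma$, such that
\begin{align}
H_2(x,t,z+\phi,p+\nabla\phi,\mu)&=H_1(x,t,z,p,\mu)+\p_t\phi+\eta\Delta\phi,\label{Heq}\\
G_2(x,\mu')&=G_1(x,\mu')+\phi(x,T)\label{Geq}
\end{align}
for all $(x,t)\in Q$, $(z,p,\mu)\in\mathcal V(x,t)$ and $\mu'\in\mathcal V_T(x)$.
\end{enumerate}
In this case $\widetilde W=(u+\phi,m)$ for every $W=(u,m)\in\cU$.
\end{theorem}

The set $\cU$ may be arbitrarily small. If $G_1$ is independent of $m$, it may also be a whole connected component of $\mathcal S(U_1)$. In (i), no bound on $\widetilde W$ and no continuity in $W$ is required. A natural normalization removes the gauge.

\begin{corollary}\label{cor1}
Assume the hypotheses of Theorem \ref{main} and \textup{(i)}. Suppose that each function $\cH_i(x,t,\cdot,\mu)$ is real analytic, vanishes at $p=0$, and has $p=0$ as its only critical point. Then $\phi=0$, so $\widetilde W=W$ on $\cU$. Moreover $G_1(x,\cdot)=G_2(x,\cdot)$ on $\mathcal V_T(x)$, and
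\[
\cH_1(x,t,\cdot,\mu)=\cH_2(x,t,\cdot,\mu)\ \text{ on }\R^n,\qquad F_1(x,t,z,\mu)=F_2(x,t,z,\mu)
\]
whenever $(z,p,\mu)\in\mathcal V(x,t)$ for some $p$.
\end{corollary}

This applies, for instance, to congestion Hamiltonians $p^TA(x,t,m)p$ with $A$ positive definite. To compare with \cite{LL}, we use Theorem \ref{chart}(d): near a stable $U$, each small $h\in\mathcal I$ produces a unique equilibrium $W(h)$ with boundary values $U|_\Gamma+h$.

\begin{corollary}\label{cor2}
For $i=1,2$, let $\cH_i=p^TA_i(x)p$, where $A_i$ is any smooth Riemannian metric on $\overline\Omega$. Let $F_i(x,\mu)$ be smooth, and real analytic in $\mu\in\R$. Let $U_i=(u_{0,i},m_{0,i})\in C^\infty(\overline\Omega)^2$ be a stable stationary equilibrium, with viscosity $\eta_i$, $G_i=u_{0,i}$ and $f_i=m_{0,i}$. If $\cM(W_1(h))=\cM(W_2(h))$ for all $h$ near $0$ in $\mathcal I$, then
\[
\eta_1=\eta_2,\qquad A_1=A_2,\qquad F_1=F_2,\qquad U_1=U_2.
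\]
\end{corollary}

\begin{remark}
For $\phi\in C_c^\infty(\Omega)$, the transformation \eqref{gauge} preserves stationarity, stability, convexity in $p$ and analyticity in $(z,p,\mu)$. So even under these hypotheses, $u_0$ cannot be recovered without a normalization.
\end{remark}

\section{The forward problem}\label{sec:forward}

\subsection{Estimates for forward--backward systems}

We consider operators
\begin{equation}\label{class}
\cP w=\begin{pmatrix}-\p_tv-\eta\Delta v+\ell_1(v,\nabla v,\rho)\\ \p_t\rho-\eta\Delta\rho+\ell_2(v,\nabla v,\nabla^2v,\rho,\nabla\rho)\end{pmatrix},
\end{equation}
where $\ell_1,\ell_2$ are linear forms with locally bounded coefficients on $\R^n\times(0,T)$. For an operator \eqref{P} with coefficients smooth on $Q_*$, we always extend $b,c,d,\beta,K$ smoothly to $\R^n\times(0,T)$. It then has the form \eqref{class}. So does its transpose
\begin{equation}\label{adj}
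\cP^*Z=\begin{pmatrix}\p_tZ_1-\eta\Delta Z_1-\nabla\cdot(bZ_1+K\nabla Z_2)+dZ_1\\ -\p_tZ_2-\eta\Delta Z_2+\beta\cdot\nabla Z_2+cZ_1\end{pmatrix},
\end{equation}
after the two unknowns and the two equations are interchanged.

Below, $D\subset\R^n$ is an open ball and $I_0\Subset I\Subset(0,T)$ are open intervals. We use the weights
\begin{equation}\label{psi}
\psi(x,t)=\psi_0+y\cdot x+\sigma t+\lambda(|x|^2+t^2),\qquad \psi_0,\sigma\in\R,\quad y\in\R^n,\quad\lambda\ge0.
\end{equation}

\begin{lemma}\label{carleman}
Let $\cP$ have the form \eqref{class}. If $w\in H^{2,1}(D\times I)^2$ vanishes for $x$ outside a compact subset of $D$, then for every weight \eqref{psi}
\begin{align}
\|e^\psi w\|_{L^2(D\times I_0)}&\le C\|e^\psi\cP w\|_{L^2(D\times I)},\label{C1}\\
\|w\|_{H^{2,1}(D\times I_0)}&\le C\|\cP w\|_{L^2(D\times I)}.\label{C2}
\end{align}
The constant depends only on $D,I_0,I,\eta$ and a bound for the coefficients on $D\times I$. In particular, it is independent of $\psi$.
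\end{lemma}

\begin{proof}
By density we may take $w$ smooth on $\overline D\times\overline I$. Write $I=(t_1,t_2)$ and choose $R$ with $|x|^2\le R^2-1$ on $D$. For $s\ge1$ put
\[
\theta=\frac{(t_2-t_1)^4}{(t-t_1)^2(t_2-t)^2},\quad \Phi=\psi+s\theta(|x|^2-R^2),\quad\kappa=\lambda+s\theta,\quad\tau=|y|+|\sigma|^{1/2}+\kappa .
\]
The functions $\kappa,\tau$ depend only on $t$, and $\tau\ge\kappa\ge s$. Also $\nabla\Phi=y+2\kappa x$. Since $|\theta'|\le C\theta^{3/2}$ and $|\theta''|\le C\theta^2$,
\begin{equation}\label{wts}
\begin{gathered}
|\nabla\Phi|\le C\tau,\qquad|\tau'|+|\nabla\Phi_t|\le Cs^{-1/2}\kappa^{3/2},\\
|\Phi_t-\sigma|\le C\kappa^{3/2},\qquad\Phi_{tt}\ge-Cs^{-1}\kappa^2 .
\end{gathered}
\end{equation}
Until $s$ is fixed, all constants are independent of $s$ and $\psi$.

\emph{Step 1: one equation.} Let $P=\epsilon\p_t+\Delta$ with $\epsilon=\pm1/\eta$, let $\omega$ be $\tau v$ or $\rho$, and put $z=e^\Phi\omega$. Then $z$ vanishes to infinite order at $t_1$ and $t_2$. We have $e^\Phi P\omega=P_+z+P_-z$, where
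\[
P_+=\Delta+|\nabla\Phi|^2-\epsilon\Phi_t,\qquad P_-=\epsilon\p_t-2\nabla\Phi\cdot\nabla-\Delta\Phi .
\]
Integration by parts gives
\begin{equation}\label{comm}
2\iint P_+z\,P_-z=\iint 8\kappa|\nabla z|^2+\big(8\kappa|\nabla\Phi|^2-4\epsilon\nabla\Phi\cdot\nabla\Phi_t+\epsilon^2\Phi_{tt}\big)z^2 .
\end{equation}
Let $|\cdot|_2$ be the $L^2(D)$ norm at a fixed time, and $\|\cdot\|$ the $L^2(D\times I)$ norm. Since $\Delta\Phi=2n\kappa$,
\[
2n\kappa|z|_2^2=-2\int z\nabla\Phi\cdot\nabla z\,dx\le|\nabla z|_2^2+|z\nabla\Phi|_2^2 .
\]
By this and \eqref{wts}, the last two terms of \eqref{comm} are absorbed when $s$ is large. Hence
\[
\int_IE(t)^2dt\le C\|e^\Phi P\omega\|^2,\qquad E^2:=|P_+z|_2^2+\kappa|\nabla z|_2^2+\kappa|z\nabla\Phi|_2^2+\kappa^2|z|_2^2 .
\]
Pairing $P_+z$ with $z$ at a fixed time yields
\[
|\sigma||z|_2^2\le C\big(|P_+z|_2|z|_2+|\nabla z|_2^2+|z\nabla\Phi|_2^2+\kappa^{3/2}|z|_2^2\big)\le C\kappa^{-1/2}E^2 .
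\]
Together with $|y|\le|\nabla\Phi|+C\kappa$, this gives $\tau|z|_2\le CE$. It also gives
\[
|\nabla^2z|_2=|\Delta z|_2\le|P_+z|_2+C\tau|z\nabla\Phi|_2+C(|\sigma|+\kappa^{3/2})|z|_2\le C\tau\kappa^{-1/4}E .
\]
Finally, $e^\Phi\nabla\omega=\nabla z-z\nabla\Phi$ and $|e^\Phi\nabla^2\omega|\le|\nabla^2z|+C\tau(|\nabla z|+|z\nabla\Phi|+|z|)$. Therefore
\begin{equation}\label{scalar}
[\omega]:=\|e^\Phi\tau\omega\|+s^{1/4}\|e^\Phi\nabla\omega\|+s^{1/4}\|e^\Phi\tau^{-1}\nabla^2\omega\|\le C\|e^\Phi P\omega\| .
\end{equation}

\emph{Step 2: the system.} Write $\cP w=(g_1,g_2)$. Apply \eqref{scalar} to $\tau v$ with $\epsilon=1/\eta$, and to $\rho$ with $\epsilon=-1/\eta$. Since $|\tau'|\le Cs^{-1}\tau^2$, we obtain
\begin{align*}
[\tau v]&\le C\|e^\Phi\tau g_1\|+Cs^{-1/4}[\tau v]+C[\rho],\\
[\rho]&\le C\|e^\Phi g_2\|+Cs^{-1/4}\big([\tau v]+[\rho]\big).
\end{align*}
Insert the second inequality in the first and fix $s$ large. This gives $[\tau v]+[\rho]\le C\|e^\Phi\tau\cP w\|$.

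Let $\Lambda=1+|y|+|\sigma|^{1/2}+\lambda$. Then $\tau e^{\Phi-\psi}\le C\Lambda$ on $D\times I$, and $\tau e^{\Phi-\psi}\ge\Lambda/C$ on $D\times I_0$. This proves \eqref{C1}. For $\psi=0$ we have also bounded $\nabla w$ and $\nabla^2w$ on $D\times I_0$, and the equations bound $\p_tw$. This proves \eqref{C2}.
\end{proof}

By zero extension, the lemma applies to every $w\in H^{2,1}(\Omega\times I)^2$ with zero lateral Cauchy data. Hence, if $w\in H^{2,1}(\Omega\times I)^2$ for all $I\Subset(0,T)$, then
\begin{equation}\label{UC}
\cP w=0\text{ in }Q\quad\text{and}\quad\cM(w)=0\qquad\Longrightarrow\qquad w=0 .
\end{equation}

\begin{lemma}\label{reg}
Let $\cP$ have the form \eqref{class} with smooth coefficients. A distribution $w$ is smooth on every open set where $\cP w$ is smooth. For each $k$ there is an integer $N_k$, depending only on $k$ and $n$, such that
\begin{equation}\label{interior}
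|\p_{x,t}^\gamma w(X)|\le Cr^{-N_k}\big(\|w\|_{L^2(B_r(X))}+\|\cP w\|_{C^{N_k}(B_r(X))}\big),\qquad|\gamma|\le k .
\end{equation}
Here $B_r(X)$ is a ball in $\R^{n+1}$, and $C$ is uniform for small $r$ and for $X$ in a compact subset of $\R^n\times(0,T)$.
\end{lemma}

\begin{proof}
The operators $\pm\p_t-\eta\Delta$ gain two derivatives locally in the parabolic Sobolev scale $H^{s,s/2}$, $s\in\R$. Suppose that $w$ has local regularity $s$. The first equation gives regularity $s+1$ for $v$, and the second then gives $s+1$ for $\rho$. Iteration proves smoothness. With Sobolev embedding it also proves the estimate on a unit cylinder, with a constant depending on finitely many derivatives of the coefficients. The rescaling $(x,t)\mapsto X+(rx,r^2t)$ preserves the form \eqref{class} and keeps these derivatives bounded. This gives \eqref{interior}.
\end{proof}

\begin{lemma}\label{solve}
Let $\cP$ have the form \eqref{P} with smooth coefficients. Let $g\in C^\infty(\overline D\times(0,T))^2$ vanish for $t\notin I_0$. For every weight \eqref{psi} there is a smooth solution of $\cP w=g$ in $D\times(0,T)$ that vanishes for $t\notin I$ and satisfies
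\[
\|e^{-\psi}w\|_{L^2(D\times I)}\le C\|e^{-\psi}g\|_{L^2(D\times I_0)},
\]
with $C$ independent of $\psi$ and $g$.
\end{lemma}

\begin{proof}
For $Z\in C_c^\infty(D\times(0,T))^2$, estimate \eqref{C1} for $\cP^*$ gives
\[
|\langle g,Z\rangle|\le C\|e^{-\psi}g\|_{L^2(D\times I_0)}\|e^\psi\cP^*Z\|_{L^2(D\times I)} .
\]
By the Hahn--Banach theorem there is $w$ on $D\times I$, with the stated bound, such that $\langle g,Z\rangle=\int_{D\times I}w\cdot\cP^*Z$ for all these $Z$. Extended by zero, $w$ solves $\cP w=g$ in $D\times(0,T)$. It is smooth by Lemma \ref{reg}.
\end{proof}

\subsection{The set of equilibria}\label{sec:chart}

The boundary value problem for \eqref{MFG} need not be well posed. Nevertheless, the equilibria near a regular $W$ are parametrized by $\mathcal K_W=\{w\in\mathcal X:\cN_W'w=0\}$.

\begin{theorem}\label{chart}
Let $W\in\mathcal S(U)$.
\begin{enumerate}[label=\textup{(\alph*)}]
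\item If $G$ is independent of $m$, then $W$ is regular. Regularity and stability are open conditions in $\mathcal S(U)$.
\item If $W$ is regular, there is a homeomorphism $\Psi_W$ from an open neighborhood of $0$ in $\mathcal K_W$ onto an open neighborhood of $W$ in $\mathcal S(U)$. It is the restriction of a $C^1$ map from an open subset of $\X_1$ to $\X$, and $\Psi_W(w)=W+w+o(\|w\|_\X)$.
\item If $W$ is regular and $x_0\in\Omega$, then some $w\in\mathcal K_W$ has $\rho(x_0,T)=1$.
\item If $W$ is stable and $h\in\mathcal I$ is small, then exactly one equilibrium close to $W$ in $\X$ has boundary values $W|_\Gamma+h$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $w\in\X_1$, let $\cN_W(w)\in\Y$ consist of the residuals of $W+w$ in the two equations and in the terminal condition. The equations are affine in the derivatives of highest order, and $\X\subset C^{1,0}(\overline Q)^2$. Hence $\cN_W:\X_1\to\Y$ is $C^1$, with $\cN_W(0)=0$ and derivative $\cN_W'$ at $0$. Continuity of the derivative gives the openness in (a). The implicit function theorem gives (d).

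Suppose that $G_\mu=0$. The map
\[
w\mapsto\big(-\p_tv-\eta\Delta v,\ \p_t\rho-\eta\Delta\rho-K:\nabla^2v,\ v(\cdot,T)\big)
\]
is an isomorphism $\X_0\to\Y$, as one sees by solving first for $v$ and then for $\rho$. The remaining terms of $\cN_W'$ are linear in $(w,\nabla w)$ with coefficients in $L^q(Q)$, so they form a compact operator. This proves (a).

Now let $W$ be regular. We claim that $w\mapsto(\cN_W'w,\rho(x_0,T))$ maps the subspace $\X_0+C_c^\infty(Q_*)^2$ of $\mathcal X$ onto $\Y\times\R$. The range contains a closed subspace of finite codimension, so it is closed. Let $(Z,\ell,a)\in L^{q'}(Q)^2\times\mathbb T^*\times\R$ annihilate it. Testing with $C_c^\infty(Q_*)^2$ shows that the zero extension of $Z$ solves $\cP_W^*Z=0$ in $\R^n\times(0,T)$. By Lemmas \ref{reg} and \ref{carleman}, $Z=0$. Next test with $(v,0)\in\X_0$. Since $v(\cdot,T)\in\mathbb T$ is arbitrary, $\ell=0$. Then $a=0$ as well. This proves the claim, and hence (c).

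By the claim and the Fredholm property, $\cN_W'$ has a bounded right inverse $S:\Y\to\X_0\oplus\mathbb F$, where $\mathbb F\subset C_c^\infty(Q_*)^2$ is finite dimensional. In particular $S:\Y\to\mathcal X$ is continuous. Put
\[
\Theta(w)=w+S\big(\cN_W(w)-\cN_W'w\big).
\]
Then $\Theta(0)=0$, $\Theta'(0)=\mathrm{Id}$ and $\cN_W'\Theta(w)=\cN_W(w)$. Thus $\Theta$ is a local $C^1$ diffeomorphism of $\X_1$ that carries the zeros of $\cN_W$ onto those of $\cN'_W$. The map $\Theta-\mathrm{Id}$ is continuous from $\X_1$ to $\mathcal X$, and so is $\Theta^{-1}-\mathrm{Id}=-(\Theta-\mathrm{Id})\circ\Theta^{-1}$. Therefore $\Psi_W=W+\Theta^{-1}$ satisfies (b).
\end{proof}

\section{Linearization}\label{sec:lin}

Only the first order linearization is needed, but it will be taken at every member of $\cU$. Throughout this section we assume (i) of Theorem \ref{main}, and we call $\widetilde W$ the \emph{partner} of $W$.

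Let $W,W'$ be two equilibria of the same configuration. Expand the divergence in \eqref{MFG} and subtract the equations. If $K,K'$ denote the values of $m\cH_{pp}$ along $W,W'$, the second order coupling contributes
\[
K':\nabla^2(u'-u)+(K'-K):\nabla^2u .
\]
Apply the fundamental theorem of calculus to $K'-K$ and to the lower order terms. This gives
\begin{equation}\label{diff}
\cP_{W,W'}(W'-W)=0,
\end{equation}
where $\cP_{W,W'}$ has the form \eqref{class} and $\cP_{W,W}=\cP_W$. For $I\Subset(0,T)$ its coefficients are bounded on $\overline\Omega\times I$, because $\nabla^2u$ is. They converge uniformly there to those of $\cP_W$ when $W'\to W$ in $C^{1,0}(\overline Q)$.

\begin{lemma}\label{closed}
The partner is unique. If $W_j,W\in\cU$, $W_j\to W$ in $\X$, and $\widetilde W_j$ is bounded in $\X$, then $\widetilde W_j\to\widetilde W$ weakly in $\X$ and strongly in $C^{1,0}(\overline Q)$.
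\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{diff} and \eqref{UC}. Any subsequence of $\widetilde W_j$ has a further subsequence that converges in the two stated senses. The limit solves the second system and has the Cauchy data of $W$, so it is $\widetilde W$.
\end{proof}

\begin{lemma}\label{derivative}
Let $r\mapsto W_r\in\cU$ be differentiable in $\X$ at $r=0$ with derivative $w$, and let $\widetilde W_r$ be bounded in $\X$. Let $\cP_2$ be the linearization of the second system at $\widetilde W_0$. Then $(\widetilde W_r-\widetilde W_0)/r$ converges as $r\to0$, weakly in $H^{2,1}(\Omega\times I_0)$ for every $I_0\Subset(0,T)$, to the unique solution of
\[
\cP_2\tilde w=0,\qquad\cM(\tilde w)=\cM(w).
\]
If $w$ is smooth on $Q_*$, then so is $\tilde w$.
\end{lemma}

\begin{proof}
Let $w_r$ and $\tilde w_r$ be the difference quotients of $W_r$ and $\widetilde W_r$, and put $\cP^r=\cP_{\widetilde W_0,\widetilde W_r}$. Then $\cP^r\tilde w_r=0$ and $\cM(\tilde w_r-w_r)=0$. By Lemma \ref{closed}, the coefficients of $\cP^r$ converge to those of $\cP_2$ uniformly on $\overline\Omega\times I$. Thus \eqref{C2} gives
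\[
\|\tilde w_r-w_r\|_{H^{2,1}(\Omega\times I_0)}\le C\|\cP^rw_r\|_{L^2(\Omega\times I)}\le C .
\]
Every weak limit point of $\tilde w_r$ solves the stated Cauchy problem, which has at most one solution by \eqref{UC}. So the whole family converges. If the Dirichlet data are smooth, then $L^p$ and Schauder estimates up to the boundary, applied alternately to the two equations, show that $\tilde w$ is smooth on $Q_*$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

We first produce enough solutions of the linearized system. Fix balls $D,D'$ with $\Omega\Subset D\Subset D'$. Given an operator \eqref{P}, a \emph{test solution on $D$} is a smooth, square integrable solution of $\cP w=0$ in $D\times(0,T)$ that vanishes for $t$ near $0$ and $T$. Test solutions on $D'$ are defined in the same way. For $\cP=\cP_W$, their restrictions to $Q$ belong to $\mathcal K_W$.

With $J=\operatorname{diag}(-1,1)$ we can write
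\begin{equation}\label{L}
\cP=J(\p_t-\cL),\qquad\cL=\eta J\Delta+\mathcal R,\qquad\mathcal Rw=\begin{pmatrix}b\cdot\nabla v+dv+c\rho\\ \nabla\cdot(K\nabla v+\beta\rho)\end{pmatrix}.
\end{equation}

\begin{lemma}\label{jets}
Let $X_0=(x_0,t_0)\in Q_*$ and $M\in\mathbb N$. As $w$ ranges over the test solutions on $D'$, the spatial jet $(\p_x^\gamma w(X_0))_{|\gamma|\le M}$ takes all possible values.
\end{lemma}

\begin{proof}
Let $\pi(x)$ be an $\R^2$-valued polynomial, and let $I_0\ni t_0$. The equation $\p_tw=\cL w$ determines a formal Taylor series in $t-t_0$ with first term $\pi$. By Borel's lemma there is a smooth $w_0$, vanishing for $t\notin I_0$, such that $w_0(\cdot,t_0)=\pi$ and $\cP w_0$ vanishes to infinite order on $\overline{D'}\times\{t_0\}$.

Take $\psi=\lambda|X-X_0|^2$. Then $\|e^{-\psi}\cP w_0\|_{L^2(D'\times I_0)}=O(\lambda^{-k})$ for every $k$. Lemma \ref{solve} on $D'$ gives $r_\lambda$ with $\cP r_\lambda=\cP w_0$ and $\|e^{-\psi}r_\lambda\|_{L^2}=O(\lambda^{-k})$ for every $k$. By \eqref{interior} with radius $\lambda^{-1/2}$, every derivative of $r_\lambda$ at $X_0$ tends to zero. Hence the jets of the test solutions $w_0-r_\lambda$ converge to that of $\pi$. The attainable jets therefore form a dense subspace of a finite dimensional space, which is the whole space.
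\end{proof}

\subsection{Recovery of the Viscosity and the Linearized System}

\begin{theorem}\label{linear}
Let $\cP_1,\cP_2$ have the form \eqref{P}, with constants $\eta_i>0$, coefficients in $C^\infty(Q_*)$ and symmetric $K_i$. Suppose that either $d_1=d_2=0$ or $K_1$ is invertible in $Q$. Assume that for every $w\in C_c^\infty(Q_*)^2$ with $\cP_1w=0$ there is $\tilde w\in C^\infty(Q_*)^2$ with $\cP_2\tilde w=0$ and $\cM(\tilde w)=\cM(w)$. Then $\cP_1=\cP_2$ in $Q$.
\end{theorem}

\begin{proof}
Test solutions will refer to $\cP_1$. By \eqref{UC}, the formula $\cT w=\tilde w$ defines a linear map on the test solutions on $D$. Write $\|\cdot\|$ for the norm of $L^2(D\times(0,T))$, and fix $X_0\in Q$.

\emph{Step 1: affine weights.} We show that, for every affine function $\psi$ on $\R^{n+1}$ with gradient $\xi$ and every test solution $w$ on $D$,
\begin{equation}\label{affine}
|\cT w(X_0)|\le C(1+|\xi|)^{N_0+N_2}e^{\psi(X_0)}\|e^{-\psi}w\|,
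\end{equation}
where $C$ is independent of $\psi$ and $w$.

Choose $I_0\Subset I$ with $X_0\in\Omega\times I_0$. On balls of radius comparable to $(1+|\xi|)^{-1}$, the oscillation of $\psi$ is bounded. So \eqref{interior} gives
\[
e^{-\psi}|\p_{x,t}^\gamma w|\le C(1+|\xi|)^{N_2}\|e^{-\psi}w\|\quad\text{on }\overline\Omega\times\overline I,\qquad|\gamma|\le2 .
\]
The difference $\cT w-w$ has zero Cauchy data, and $\cP_2(\cT w-w)=-\cP_2w$. Since $-\psi$ is affine, it is a weight of the form \eqref{psi}. Hence \eqref{C1} yields
\[
\|e^{-\psi}\cT w\|_{L^2(\Omega\times I_0)}\le C(1+|\xi|)^{N_2}\|e^{-\psi}w\| .
\]
Applying \eqref{interior} to the solution $\cT w$ of $\cP_2$ proves \eqref{affine}.

\emph{Step 2: Gaussian weights.} Let $w$ be a test solution on $D'$. For $\lambda\ge1$ put
\[
S_\lambda=\sup_{X\in D\times(0,T)}e^{-\lambda|X-X_0|^2}\big(|w(X)|+|\nabla w(X)|\big).
\]
We claim that
\begin{equation}\label{gauss}
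|\cT w(X_0)|\le C\lambda^NS_\lambda,\qquad N=N_0+N_2+n+3,
\end{equation}
with $C$ independent of $\lambda$.

Take $\chi\in C_c^\infty((-1,1)^{n+1})$ whose integer translates sum to $1$, and put $\chi_k(X)=\chi(\lambda(X-X_0)-k)$. Keep only those $k\in\mathbb Z^{n+1}$ for which $\chi_k\not\equiv0$ on $D\times(0,T)$. They satisfy $|k|\le C\lambda$, so there are at most $C\lambda^{n+1}$ of them. Call $k$ and $l$ neighbors if $|k-l|_\infty\le1$. The affine functions
\[
\psi_k(X)=2k\cdot(X-X_0)-\frac{|k|^2}\lambda=\lambda|X-X_0|^2-\frac{|\lambda(X-X_0)-k|^2}{\lambda}
\]
satisfy $\psi_k(X_0)\le0$, and
\begin{equation}\label{planes}
\begin{aligned}
\big|\psi_k-\lambda|X-X_0|^2\big|&\le n+1&&\text{on }\operatorname{supp}\chi_k,\\
|\psi_k-\psi_l|&\le C&&\text{on }D\times(0,T),\text{ if $k,l$ are neighbors}.
\end{aligned}
\end{equation}
On $\overline D\times(0,T)$ define
\[
g_{kl}=\chi_l\cP_1(\chi_kw)-\chi_k\cP_1(\chi_lw).
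\]
Then $g_{kl}=-g_{lk}$, and $g_{kl}=0$ unless $k$ and $l$ are neighbors. Since $\cP_1w=0$, we have $\sum_lg_{kl}=\cP_1(\chi_kw)$. Moreover $\cP_1(\chi_kw)=[\cP_1,\chi_k]w$ involves only $w$, $\nabla w$ and at most two derivatives of $\chi_k$. By the first line of \eqref{planes},
\[
\|e^{-\psi_k}\chi_kw\|+\|e^{-\psi_k}g_{kl}\|\le C\lambda^2S_\lambda .
\]

Fix intervals $I_0\Subset I$ with $w=0$ for $t\notin I_0$. For each unordered pair of distinct neighbors, choose an order $(k,l)$ and solve $\cP_1r_{kl}=g_{kl}$ by Lemma \ref{solve} with the weight $\psi_k$. Put $r_{lk}=-r_{kl}$, and put $r_{kl}=0$ for all other pairs. By the second line of \eqref{planes}, the bound $\|e^{-\psi_k}r_{kl}\|\le C\lambda^2S_\lambda$ holds for both orders. The functions
\[
w_k=\chi_kw-\sum_lr_{kl}
\]
are therefore test solutions on $D$, with $\|e^{-\psi_k}w_k\|\le C\lambda^2S_\lambda$. By antisymmetry, $\sum_kw_k=w$. Apply \eqref{affine} to $w_k$ with $\psi=\psi_k$ and sum over $k$. This proves \eqref{gauss}.

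\emph{Step 3: $\cT$ is a differential operator.} Put $M=4N+2$, which depends only on $n$. Suppose that a test solution $w$ on $D'$ has $\p_x^\gamma w(X_0)=0$ for $|\gamma|\le M$. By the equation $\p_tw=\cL_1w$, all its space-time derivatives of order at most $2N+1$ vanish at $X_0$. Then $|w|+|\nabla w|\le C|X-X_0|^{2N+1}$, so $S_\lambda\le C\lambda^{-N-1/2}$. Letting $\lambda\to\infty$ in \eqref{gauss} gives $\cT w(X_0)=0$.

By Lemma \ref{jets}, there are thus unique $2\times2$ matrices $a_\gamma(X)$ such that
\begin{equation}\label{T}
\cT w=\sum_{|\gamma|\le M}a_\gamma\p_x^\gamma w\quad\text{in }Q
\end{equation}
for all test solutions on $D'$. Near any point of $Q_*$, that lemma provides finitely many test solutions whose $M$-jets form a basis. They and their images under $\cT$ are smooth on $Q_*$. Solving \eqref{T} for the coefficients shows that each $a_\gamma$ extends to a smooth function on $Q_*$.

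From now on $\cT$ denotes the differential operator in \eqref{T}. On $\Gamma$ we have $\cT w=w$, and the jets of $w$ are arbitrary. Hence
\begin{equation}\label{bdry}
\text{on $\Gamma$, the coefficients of $\cT$ are those of the identity operator.}
\end{equation}
Next, $\p_t(\cT w)=\cL_2\cT w$ shows that the spatial differential operator $\cT_t+\cT\cL_1-\cL_2\cT$ annihilates all test solutions on $D'$. Here $\cT_t$ has coefficients $\p_ta_\gamma$. By Lemma \ref{jets} this operator is zero. In the notation of \eqref{L},
\begin{equation}\label{intertwine}
\eta_1\cT J\Delta-\eta_2J\Delta\cT=\mathcal R_2\cT-\cT\mathcal R_1-\cT_t .
\end{equation}

\emph{Step 4: $\cT$ is a multiplication operator.} Say that a $2\times2$ spatial differential operator has \emph{degree} at most $k$ if its $(i,j)$ entry has order at most $k+i-j$. Entries of negative order are zero. Its symbol of degree $k$ is obtained by keeping the terms of exactly that order and replacing $\p_x$ by $\zeta\in\R^n$. Under composition, degrees add and symbols multiply. The operator $\mathcal R_i$ has degree at most $1$, with symbol
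\[
\begin{pmatrix}b_i\cdot\zeta&c_i\\ \zeta^TK_i\zeta&\beta_i\cdot\zeta\end{pmatrix}.
\]

Let $k$ be the least integer such that $\cT$ has degree at most $k$ on $Q_*$, and let $g(X,\zeta)\not\equiv0$ be its symbol. By \eqref{bdry}, $k\ge0$. The right side of \eqref{intertwine} has degree at most $k+1$, so $\eta_1gJ=\eta_2Jg$. That is,
\[
(\eta_1+\eta_2)g_{12}=(\eta_1+\eta_2)g_{21}=0,\qquad(\eta_1-\eta_2)g_{11}=(\eta_1-\eta_2)g_{22}=0 .
\]
Hence $g$ is diagonal and $\eta_1=\eta_2=:\eta$. The diagonal entries on the left of \eqref{intertwine} are now $\eta[\Delta,\cT_{11}]$ and $-\eta[\Delta,\cT_{22}]$. Comparing terms of order $k+1$ gives
\[
2\eta\,\zeta\cdot\nabla_xg_{11}=\big((b_2-b_1)\cdot\zeta\big)g_{11},\qquad-2\eta\,\zeta\cdot\nabla_xg_{22}=\big((\beta_2-\beta_1)\cdot\zeta\big)g_{22}.
\]
For $\zeta\ne0$ these are homogeneous linear ordinary differential equations along the lines $x+\R\zeta$. Starting from any point of $\Omega$, such a line reaches $\Sigma$. If $k\ge1$, then $g=0$ on $\Gamma$ by \eqref{bdry}, and so $g\equiv0$, a contradiction.

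Therefore $k=0$. Since $g_{21}=0$, the operator $\cT$ is multiplication by a matrix
\[
\cT=\begin{pmatrix}\alpha_1&0\\ \alpha_0&\alpha_2\end{pmatrix}.
\]
On $\Gamma$ we have $\cT=\mathrm{Id}$ and $\nabla(\cT w)=\nabla w$ for all test solutions on $D'$. Hence $\nabla\alpha_j=0$ on $\Gamma$ for $j=0,1,2$.

\emph{Step 5: $\cT$ is the identity.} Equation \eqref{intertwine} says that $\cP_2\cT=J\cT J\,\cP_1$. Transposing gives $\cP_1^*J\cT^TJ=\cT^T\cP_2^*$. By \eqref{adj}, the constant vector $(0,1)$ is annihilated by both $\cP_1^*$ and $\cP_2^*$. Hence $(-\alpha_0,\alpha_2-1)$ is annihilated by $\cP_1^*$. It has zero Cauchy data, so $\alpha_0=0$ and $\alpha_2=1$ by \eqref{UC}.

If $d_1=d_2=0$, then $(1,0)$ is annihilated by both $\cP_1$ and $\cP_2$. So $\cP_2(\alpha_1-1,0)=0$, and $\alpha_1=1$ by \eqref{UC}.

If instead $K_1$ is invertible, we use the $(2,1)$ entry of \eqref{intertwine}:
\[
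\nabla\cdot(K_1\nabla v)=\nabla\cdot\big(K_2\nabla(\alpha_1v)\big)\quad\text{for all smooth }v .
\]
The second order terms give $K_1=\alpha_1K_2$. The first order terms then give $K_2\nabla\alpha_1=0$. Thus $K_1\nabla\alpha_1=0$, so $\nabla\alpha_1=0$, and $\alpha_1=1$ by its boundary values.

In both cases $\cT=\mathrm{Id}$, and therefore $\cP_1=\cP_2$.
\end{proof}

\subsection{Recovery of the Equilibrium}

Assume (A1), (A2) and (i), and put $\delta(W)=\widetilde W-W\in\X$ for $W\in\cU$. We show that $\delta$ is a constant of the form $(\phi,0)$. Let $\mathcal O\subset\cU$ be the open set of points that have a neighborhood on which $\delta$ is bounded.

Let $W\in\mathcal O$. Let $\cP_1$ and $\cP_2$ be the linearizations of the two systems at $W$ and $\widetilde W$. Every $w\in C_c^\infty(Q_*)^2$ with $\cP_1w=0$ lies in $\mathcal K_W$. Lemma \ref{derivative}, applied to the curve $\Psi_W(rw)$, supplies the solution $\tilde w$ required in Theorem \ref{linear}. The remaining hypothesis of that theorem follows from (A2). Hence
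\begin{equation}\label{same}
\cP_1=\cP_2\qquad\text{for every }W\in\mathcal O .
\end{equation}

It follows that $\delta$ is locally constant on $\mathcal O$. Indeed, each point near $W$ is joined to $W$ within $\mathcal O$ by a curve $W_r=\Psi_W(rw)$, $0\le r\le1$, with $w\in\mathcal K_W$. By Lemma \ref{derivative}, \eqref{same} and \eqref{UC}, the weak derivative of $\widetilde W_r$ equals the derivative of $W_r$ at every $r$. So for each $\varphi\in C_c^\infty(Q)^2$, the function $r\mapsto\int_Q\delta(W_r)\cdot\varphi$ has derivative zero everywhere, and is constant.

We next show that $\mathcal Z=\cU\setminus\mathcal O$ is empty. By Lemma \ref{closed}, the level sets of $\delta$ and the sets
\[
\mathcal C_j=\{W\in\cU:\|\delta(W)\|_\X\le j\},\qquad j\in\mathbb N,
\]
are closed in $\cU$. The set $\mathcal Z$ is closed in an open subset of a complete metric space, so it is a Baire space. Suppose it is not empty. Since the $\mathcal C_j$ cover it, there are $j$ and an open set $\mathcal B\subset\cU$ with $\emptyset\ne\mathcal B\cap\mathcal Z\subset\mathcal C_j$. By Theorem \ref{chart}(b) we may take $\mathcal B$ path connected.

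Join any $W\in\mathcal B\cap\mathcal O$ to $\mathcal B\cap\mathcal Z$ by a path in $\mathcal B$, and let $W'$ be the first point of the path in $\mathcal Z$. Before $W'$, the map $\delta$ is constant along the path. Its level sets are closed, so $\delta(W)=\delta(W')$, and $W\in\mathcal C_j$. Thus $\mathcal B\subset\mathcal C_j$. But then $\mathcal B\subset\mathcal O$, a contradiction.

So $\mathcal O=\cU$, and $\delta$ is constant because $\cU$ is connected. By \eqref{same}, $\eta_1=\eta_2=:\eta$, and the two drifts agree:
\[
b:=\p_p\cH_1(x,t,\nabla u,m)=\p_p\cH_2(x,t,\nabla\tilde u,\tilde m).
\]
Therefore $m$ and $\tilde m$ solve the same linear equation $\p_t\rho-\eta\Delta\rho-\nabla\cdot(b\rho)=0$ and have the same Cauchy data. Applying \eqref{UC} to $(0,\tilde m-m)$, with a decoupled operator, gives $\tilde m=m$. We have proved that
\begin{equation}\label{shift}
\widetilde W=(u+\phi,m)\qquad\text{for all }W=(u,m)\in\cU,
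\end{equation}
with a single $\phi\in W^{2,1}_q(Q)\cap C^\infty(Q_*)$ that has zero Cauchy data.

\subsection{Recovery of the Hamiltonian and the Costs}

\begin{proof}[Proof of Theorem \ref{main}]
We first check openness. Let $W\in\cU$ and $X_0\in Q$. By Lemma \ref{jets} there are $w^1,\dots,w^{n+2}\in\mathcal K_W$ whose values $(v,\nabla v,\rho)(X_0)$ form a basis of $\R^{n+2}$. Evaluating $(u,\nabla u,m)(X_0)$ on $\Psi_W(\sum_jr_jw^j)$ gives a $C^1$ function of $r\in\R^{n+2}$ with invertible derivative at $0$. Hence $\mathcal V(X_0)$ is open. The same argument with Theorem \ref{chart}(c) shows that $\mathcal V_T(x)$ is open.

Assume (i). We know that $\eta_1=\eta_2$ and that \eqref{shift} holds. Subtracting the first equations of \eqref{MFG} for $W$ and $\widetilde W$ gives \eqref{Heq}. The terminal conditions give \eqref{Geq}, and the initial conditions give $f_1=f_2$. This is (ii).

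Conversely, assume (ii) and let $(u,m)\in\cU$. By \eqref{Heq}, the pair $(u+\phi,m)$ solves the first equation of the second system. Since $\mathcal V(x,t)$ is open, we may differentiate \eqref{Heq} in $p$ to get
\begin{equation}\label{Hp}
\p_p\cH_2(x,t,p+\nabla\phi,\mu)=\p_p\cH_1(x,t,p,\mu)\qquad\text{on }\mathcal V(x,t).
\end{equation}
So the pair also solves the second equation. The terminal and initial conditions hold by \eqref{Geq} and $f_1=f_2$, and the Cauchy data are those of $(u,m)$. This is (i). The last assertion follows from uniqueness of the partner.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Fix $(x,t)\in Q$ and a density value $\mu$ that occurs in $\mathcal V(x,t)$. Identity \eqref{Hp} holds for $p$ in an open set, hence for all $p$ by analyticity. At $p=0$ it shows that $\nabla\phi(x,t)$ is a critical point of $\cH_2(x,t,\cdot,\mu)$. So $\nabla\phi=0$ in $Q$, and $\phi=0$ by its boundary values. Now $\cH_1(x,t,\cdot,\mu)$ and $\cH_2(x,t,\cdot,\mu)$ have the same gradient and both vanish at $0$, so they agree. The claims about $F_i$ and $G_i$ follow from \eqref{Heq} and \eqref{Geq}.
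\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Conditions (A1) and (A2) hold because $G_1$ is independent of $m$ and the $F_i$ are independent of $u$. Let $\cU$ be a small connected open neighborhood of $U_1$. By Theorem \ref{chart}(d), each member of $\cU$ is $W_1(h)$ for some small $h$, and its partner is $W_2(h)$. Theorem \ref{main} and Corollary \ref{cor1} give $\eta_1=\eta_2$, $U_1=U_2$ and $A_1=A_2$. They also give $F_1(x,\mu)=F_2(x,\mu)$ for $x\in\Omega$ and $\mu$ near $m_{0,1}(x)$. Analyticity in $\mu$ extends this to all $\mu$.
\end{proof}

\end{document}
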